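\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\sO}{\widetilde O}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\coker}{\mathrm{coker}\,}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}

\begin{document}

\title{Deterministic Triangular Decomposition of Sparse Matrices in a Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Triangular Decomposition of Sparse Matrices}
\institute{}
\maketitle

\begin{abstract}
A deterministic algorithm is given for the triangular decomposition of a sparse
matrix of any rank over any commutative domain. Let $\omega>2$ be a feasible
exponent of matrix multiplication. For a matrix of order $N$ with at most $\mu$
nonzero entries, $N\le\mu\le N^{\omega-1}$, the algorithm uses
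$\sO(N^2\mu^{(\omega-2)/(\omega-1)})$ arithmetic operations, counted at unit cost.
The exponent is less than $\omega$ whenever $\mu\le N^{\omega-1-\varepsilon}$.
For $\mu=\sO(N)$ the cost is $O(N^{2.272})$. The same bound holds for the LU and
Bruhat decompositions, the rank profile matrix and the inverse matrix.
\end{abstract}

\section{Introduction}

Elimination in a sparse matrix usually fills it in. For this reason the general
algorithms of matrix decomposition gain nothing from sparsity in the worst case.

A triangular decomposition of a matrix over a commutative domain $R$ has the form
$A=PLDUQ$. Here $P$ and $Q$ are permutation matrices, $D$ is diagonal, and $L$, $U$
are triangular matrices over $R$ for which $PLP^T$ and $Q^TUQ$ are also triangular.
It contains both the LU and the Bruhat decomposition.

Malaschonok and Scherbinin \cite{MS} compute it deterministically for any matrix of
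order $N$ in $O(N^\omega)$ operations, the cost of a matrix product. The later
algorithm \cite{M20} has the same cost. Over a field, Dumas, Pernet and Sultan
\cite{DPS} obtain $O(N^2r^{\omega-2})$ for rank $r$. Monte Carlo algorithms for rank
profiles \cite{SY,DPS} are faster for small $r$, but they keep the term $r^\omega$.
Nested dissection \cite{AY} is faster when the graph of the matrix has small separators.

For general sparse matrices one uses Krylov methods. Wiedemann \cite{W} solves one
nonsingular system with $\sO(N)$ nonzero coefficients in $\sO(N^2)$ operations, and this
can be done deterministically. The rank is found at the same cost after a random
preconditioning \cite{KS}. The work closest to ours is that of Eberly, Giesbrecht,
Giorgi, Storjohann and Villard \cite{EGGSV}. They compute the inverse and a nullspace
basis by a Las Vegas algorithm in $\sO(N^{3-1/(\omega-1)})$ operations. Casacuberta
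and Kyng \cite{CK} lower the exponent to $2.2131$, also with random choices. These
algorithms do not give triangular factors or the rank profile matrix.

Suppose that $A$ can be multiplied by a row or a column in $O(\mu)$ operations, where
$N\le\mu\le N^{\omega-1}$. We prove (Theorem~\ref{main}) that the whole triangular
decomposition can be computed deterministically in
\begin{equation}\label{bound}
\sO\bigl(N^2\mu^{(\omega-2)/(\omega-1)}\bigr)
\end{equation}
operations. Nothing is assumed about the rank, the minors, the positions of the
nonzero entries or the characteristic. For $\mu=\sO(N)$ the exponent is
$$3-\frac1{\omega-1}=\omega-\frac{(\omega-2)^2}{\omega-1}.$$
It is below $2.272$ for $\omega=2.372$, which is feasible over every field
\cite{ADVXXZ}. To our knowledge, no exponent below $\omega$ has been given before for
the Bruhat decomposition of a general sparse matrix. For deterministic algorithms over
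an arbitrary field we know of none even for the rank.

As in \cite{MS}, operations in $R$ are counted at unit cost. Over a fixed finite
field \eqref{bound} also bounds the bit complexity. Our intermediate results are
fractions, and we make no claim about bit complexity over $\mathbb Z$. For
$\mu\ge N^{\omega-1}$ the bound $O(N^\omega)$ is not improved.

We eliminate the rows in strips and recover each strip of the Schur complement from
the original matrix by a Krylov method. The main new point is that the random
preconditioner is replaced by a band matrix of width $O(\log N)$. It is built
deterministically while the pivots are being found.

\section{Preliminary. Polynomial Matrices}

Let $K$ be the field of fractions of $R$, $A\in R^{n\times m}$ and $N=\max(n,m)\ge2$.
We fix $\omega$, $2<\omega\le3$, such that matrices of order $k$ over $K$ can be
multiplied in $O(k^\omega)$ operations. The symbol $\sO$ hides powers of $\log N$.
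Until Subsection~\ref{dom} we count operations in $K$, including zero tests.
Products, gcd's and Pad\'e approximants of polynomials are computed in softly linear
time \cite{GG}. We denote by $X[p,q]$ the upper left $p\times q$ block of $X$.

Let $H$ be an $h\times q$ matrix over $K[\la]$. We denote by $\delta(H)$ the sum of
the degrees of its nonzero rows, and we put $\coker H=K[\la]^h/HK[\la]^q$.
A {\it kernel basis} of $H$ is a matrix whose rows form a basis of the module of
polynomial rows $v$ with $vH=0$.

We call $H$ {\it prime} if it has full rank at every point of the algebraic closure
$\bar K$. An empty matrix is prime. The Smith form gives the following facts.
\begin{itemize}
\item[(P1)] A prime matrix with $h\le q$ has a polynomial right inverse.
\item[(P2)] Every kernel basis is prime.
\item[(P3)] If $H$ is prime, $h\ge q$ and $V$ is a kernel basis of $H$, then
$u\mapsto Vu$ induces an isomorphism $\coker H\cong K[\la]^{h-q}$.
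\end{itemize}

We use three known deterministic algorithms, valid over any field.

\begin{theorem}[Kernel bases and Smith form]\label{known}
Let $H$ be a polynomial matrix with at most $k$ rows and at most $k$ columns, and let
$d\ge1$ bound its degree.
\begin{itemize}
\item[(a)] If $H$ has full column rank $q$, a kernel basis $V$ with
$\delta(V)\le qd$ can be computed in $\sO(k^{\omega-1}(k+qd))$ operations.
\item[(b)] For $H$ of any rank, a kernel basis $V$ with $\delta(V)\le\delta(H)$ can be
computed in $\sO(k^{\omega-1}(k+\delta(H)))$ operations.
\item[(c)] The invariant factors of $H$ can be computed in $k^{O(1)}\sO(d)$ operations.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is the minimal basis algorithm of \cite{ZLS}; for the degree bound see
\cite[Theorem 3.3(ii)]{LNVZ}. For (b) see \cite[Theorems 3.3(iii) and 4.1]{LNVZ}, with
the row degrees of $H$ as the shift. For (c) see \cite{St}: one finds a nonzero minor of
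the largest order by fraction-free elimination and computes the Smith form modulo it.
\qed\end{proof}

\section{Triangular Matrix Decomposition}

We recall the definition from \cite{MS}. Let $r$ be the rank of $A$.

\begin{definition}[of triangular decomposition]
A triangular decomposition of $A$ is an equality $A=PLDUQ$ with permutation matrices
$P,Q$, a diagonal $n\times m$ matrix $D=\diag(D_r,0)$ over $K$, and nonsingular lower
and upper triangular matrices $L,U$ over $R$, such that:
\begin{itemize}
\item[($\alpha$)] the lower right blocks of $L$ and $U$ are $I_{n-r}$ and $I_{m-r}$;
\item[($\beta$)] $\cL=PLP^T$ is lower and $\cU=Q^TUQ$ is upper triangular, also when
these unit blocks are replaced by any lower and upper triangular blocks.
\end{itemize}
\end{definition}

We use the following pivoting rule (compare \cite{DPS}). Put $S_0=A$. If
$S_{k-1}\ne0$, let $i_k$ be its first nonzero row and let $j_k$ be the position of the
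first nonzero entry $\pi_k$ of this row. Let $u_k$ be row $i_k$ and $l_k$ be column $j_k$
of $S_{k-1}$, and put
\begin{equation}\label{rule}
S_k=S_{k-1}-\pi_k^{-1}l_ku_k .
\end{equation}
Then $S_r=0$ and $i_1<\dots<i_r$. We put $\al^0=1$ and $\al^k=\pi_1\cdots\pi_k$.

Let $B=P^TAQ^T$ have first the rows $i_1,\dots,i_r$ and the columns $j_1,\dots,j_r$ of
$A$, and then the other rows and columns in increasing order. Then
$\det B[k,k]=\al^k\ne0$ for $k\le r$.

\begin{lemma}\label{dec}
Let the first $r$ columns of $L$ be $\al^{k-1}P^Tl_k$ and the first $r$ rows of $U$ be
$\al^{k-1}u_kQ^T$. Let their other columns and rows be those of the unit matrix, and let
$D_r=\diag(\al^0\al^1,\dots,\al^{r-1}\al^r)^{-1}$. Then $A=PLDUQ$ is a triangular
decomposition.
\end{lemma}

\begin{proof}
By \eqref{rule}, $A=\sum_k\pi_k^{-1}l_ku_k=PLDUQ$. The entries of $\al^{k-1}S_{k-1}$ are
zeros or the minors bordering $B[k-1,k-1]$, so they lie in $R$.
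The matrix $S_{k-1}$ vanishes in the earlier pivot rows and columns. Hence $L$ and $U$
are triangular, with $\al^k$ as the $k$-th diagonal entry for $k\le r$.

Column $i_k$ of $\cL$ is $\al^{k-1}l_k$, which vanishes above row $i_k$. Row $j_k$ of
$\cU$ is $\al^{k-1}u_k$, which vanishes to the left of column $j_k$. The rows and columns
without pivots keep their order. This gives ($\beta$).
\qed\end{proof}

\begin{remark}\label{red}
It is enough to have an algorithm for the triples $(i_k,j_k,u_k)$. The pivots of $B^T$
are $(k,k)$, so a run on $B^T$ gives the columns $l_k$. The algorithm of \cite{MS} also
returns $M=(L_rD_r)^{-1}$ and $W=(D_rU_r)^{-1}$, where $L_r=L[r,r]$, $U_r=U[r,r]$.
We have $(B[r,r],\,I)=L_rD_r\,(U_r,\,M)$. Thus a run on $(B[r,r],\,I)$ gives $M$, and
a run on $(B[r,r]^T,\,I)$ gives $W^T$. All these matrices have sizes at most $2N$ and can be
multiplied by a vector in $O(\mu)$ operations.
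\end{remark}

\begin{remark}\label{dense}
For a dense matrix with $k\le N$ rows and at most $N$ columns, the triples cost
$O(k^{\omega-1}N)$ operations \cite{IMH}. One treats the upper half of the rows
recursively, updates the lower half by one triangular solution and one product, and
then treats the lower half recursively.
\end{remark}

\section{Algorithm for the Band Preconditioner}

Put $s=\lceil2\log_2N\rceil+10$, so that $2^s>18Ns$. Until Subsection~\ref{dom} we assume
that a set $\cS$ of $2s^2+2s$ distinct nonzero elements of $K$ is given.

\subsection{The form of the preconditioner}

Put $q_i=2si$ and $p_i=2si+s$. We consider the pencil
$$\Pi=B-\la F .$$
The constant matrix $F$ is zero outside the following blocks of order $2s$, $i\ge1$:
\begin{itemize}
\item $\Gamma_i$ in rows $p_{i-1}+1,\dots,p_i$ and columns $q_{i-1}+1,\dots,q_i$;
\item $\Delta_i$ in the same rows and columns $q_i+1,\dots,q_{i+1}$.
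\end{itemize}
Thus the first $s$ rows of $F$ are zero, and
\begin{equation}\label{F}
F[p_t,q_t]=\begin{pmatrix}0\\F_0\end{pmatrix},\qquad
F_0=\begin{pmatrix}\Gamma_1&\Delta_1&&\\&\Gamma_2&\ddots&\\
&&\ddots&\Delta_{t-1}\\&&&\Gamma_t\end{pmatrix}.
\end{equation}
The first $q_t$ columns of $F$ vanish below row $p_t$.

\begin{property}[$C_t$]
For $1\le i\le t$ the block $\Gamma_i$ is nonsingular, and the matrices
$\Pi[p_{i-1},q_i]$ and $\Pi[p_i,q_i]$ are prime.
\end{property}

Property $C_0$ is empty. Property $C_t$ involves only the first $p_t$ pivots and the
blocks shown in \eqref{F}.

\subsection{The choice of one block}

Let $E$ be a polynomial matrix. Let $\sigma_1,\sigma_2,\dots$ be the invariant factors of
the torsion submodule of $\coker E$, ordered so that $\sigma_{j+1}$ divides $\sigma_j$.
We put
$$\Phi(E)=\sum_{j\ge1}2^j\deg\sigma_j .$$
Then $\Phi(E^T)=\Phi(E)$, and a matrix of full rank over $K(\la)$ is prime exactly when
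$\Phi(E)=0$.

We minimize $\Phi$ greedily, in the manner of the exponential potential of Erd\H os and
Selfridge \cite{ES}. The local facts used in the proof are of a known kind: invariant
factors interlace \cite{T}, and a generic change of rank one removes the largest Jordan
block \cite{HM}. We prove the forms that we need.

\begin{lemma}\label{greedy}
Let $2s\le p\le N$. Let $E_0$ be a prime $p\times(p-s)$ matrix of degree at most one whose
first $p-2s$ rows also form a prime matrix. Let $b_1,\dots,b_{2s}\in K^p$ be such that
every matrix $(E_0(0),b_1,\dots,b_k)$ has full rank. For $k=1,\dots,2s$ put
$$E_k=\bigl(E_{k-1},\ b_k-\la v(c_k)\bigr),\qquad
v(c)=(0,\dots,0,c,c^2,\dots,c^{2s})^T,$$
where $c_k\in\cS\setminus\{c_1,\dots,c_{k-1}\}$ minimizes $\Phi(E_k)$.
Then $E_{2s}$ is prime.
\end{lemma}

\begin{proof}
Every $E_k$ has full rank at $\la=0$. Put $\Phi_k=\Phi(E_k)$, so $\Phi_0=0$.
Invariant factors do not change under field extension, so we argue over $\bar K$.

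Fix $k$. By (P1), applied to the first $p-2s$ rows of $E_0$, the module $\coker E_{k-1}$
is generated by the last $2s$ unit vectors. We denote them by $g_1,\dots,g_{2s}$.
For $\xi\in\bar K$ let $\cO$ be the local ring of $\bar K[\la]$ at $\xi$, and put
$\tau=\la-\xi$. The localized cokernel is
\begin{equation}\label{loc}
\cC=\cO^f\oplus\cO/\tau^{\nu_1}\oplus\cO/\tau^{\nu_2}\oplus\cdots,\qquad
\nu_1\ge\nu_2\ge\cdots,
\end{equation}
with $f=\max(s-k+1,0)$. Put $\varphi(\xi)=\sum_j2^j\nu_j$. Then
$\Phi_{k-1}=\sum_\xi\varphi(\xi)$ and $\varphi(0)=0$. For a candidate $c$ put
$x=b_k-\la v(c)$. Let $\nu_j'$ and $\varphi'(\xi)$ be the same numbers for
$\cC'=\cC/\cO x$.

{\it Good and bad candidates.} Let $\varphi(\xi)>0$, so that $\xi\ne0$. Choose a free
summand of \eqref{loc} if $f>0$, and the summand $\cO/\tau^{\nu_1}$ if $f=0$. Let
$\ell:\cC\to\bar K$ be the projection on this summand, reduced modulo $\tau$. Then
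$$\ell(x)=\ell(b_k)-\xi\sum_{j=1}^{2s}c^j\ell(g_j).$$
Some $\ell(g_j)$ is nonzero, so this is a nonconstant polynomial in $c$. We call $c$
{\it bad} at $\xi$ if it is one of its at most $2s$ roots, and {\it good} otherwise.
There are at least $2s^2$ candidates. By averaging, one of them satisfies
\begin{equation}\label{avg}
\sum_{\xi:\ c\text{ is bad at }\xi}\varphi(\xi)\le\Phi_{k-1}/s .
\end{equation}
Since $c_k$ is a minimizer, it is enough to estimate $\Phi$ for this $c$.

If $c$ is good at $\xi$, the component of $x$ in the chosen summand generates it.
When $f=0$ we also have $\tau^{\nu_1}x=0$. In both cases $\cO x$ is a direct complement
of the other summands. So $\cC'$ is isomorphic to their sum.

{\it The case $k\le s$.} Here $f>0$, and $\varphi'(\xi)=\varphi(\xi)$ if $c$ is good at
$\xi$. At any point $\xi$, let $\mathcal T'$ be the torsion of $\cC'$ and let $\mathcal T$
be the image in $\cC'$ of the torsion of $\cC$. The module $\mathcal T'/\mathcal T$ is the
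torsion of a quotient of $\cO^f$ by one element, so it is cyclic. The module
$\tau^{\nu_j}\mathcal T$ has at most $j-1$ generators. Hence $\tau^{\nu_j}\mathcal T'$ has at
most $j$ generators, that is, $\nu'_{j+1}\le\nu_j$. This gives
$\varphi'(\xi)\le2\nu_1'+2\varphi(\xi)$.

The sum of $\nu_1'$ over all $\xi$ is at most the degree of a nonzero maximal minor,
which is at most $N$. With \eqref{avg} we obtain
$$\Phi_k\le(1+1/s)\Phi_{k-1}+2N .$$
Since $(1+1/s)^s<3$, it follows that $\Phi_s\le6Ns$.

{\it The case $k>s$.} Here $f=0$. The module $\cC'$ is a quotient of the torsion module
$\cC$, so $\nu'_j\le\nu_j$ and $\varphi'(\xi)\le\varphi(\xi)$ at every point. If $c$ is
good at $\xi$, then $\nu'_j=\nu_{j+1}$ and $\varphi'(\xi)\le\varphi(\xi)/2$.
By \eqref{avg},
$$\Phi_k\le\tfrac12(1+1/s)\Phi_{k-1}.$$
Therefore $\Phi_{2s}\le18Ns/2^s<1$, and $\Phi_{2s}=0$.
\qed\end{proof}

\begin{corollary}\label{step}
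Let $C_i$ hold and let $p_{i+1}\le r$. Then the rule of Lemma~\ref{greedy} gives blocks
$\Delta_i$ (if $i>0$) and $\Gamma_{i+1}$ for which $C_{i+1}$ holds.
\end{corollary}

\begin{proof}
All blocks $B[p,q]$ with $p,q\le r$ have full rank, so the conditions at $\la=0$ hold.
If $i>0$, apply the lemma to $E_0=\Pi[p_i,q_i]$ and the next $2s$ columns of $B$, cut
to $p_i$ rows. This defines the columns of $\Delta_i$ and makes $\Pi[p_i,q_{i+1}]$ prime.
If $i=0$, this matrix is the constant matrix $B[s,2s]$, which is prime.

Now apply the lemma to $E_0=\Pi[p_i,q_{i+1}]^T$ and the next $2s$ rows of $B$, cut to
$q_{i+1}$ columns. The first $q_i$ rows of $E_0$ form the prime matrix $\Pi[p_i,q_i]^T$.
This defines $\Gamma_{i+1}$ and makes $\Pi[p_{i+1},q_{i+1}]$ prime. The rows of
$\Gamma_{i+1}$ are $(c_k,\dots,c_k^{2s})$ with distinct nonzero $c_k$, so it is nonsingular.
\qed\end{proof}

\subsection{Recursive choice of several blocks}

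The matrices in Corollary~\ref{step} are large. We evaluate $\Phi$ on small matrices
with the same cokernel. They are obtained by halving the size while the average degree
may double, as in the determinant algorithm of \cite{GJV}.

For $0\le i<j$ let $Z_{ij}$ be the constant matrix with $p_j$ rows which consists of
\begin{itemize}
\item the columns $q_i+1,\dots,q_j$ of $B[p_j,q_j]$;
\item the unit columns $e_k$ with $\max(p_i-2s,0)<k\le p_j$.
\end{itemize}
A {\it table} for $(i,j)$ is a matrix $T=VZ_{ij}$, where $V$ is a kernel basis of
$\Pi[p_j,q_i]$. It has $p_j-q_i$ rows and $O(p_j-q_i)$ columns. We do not store $V$.

Let $\Pi_k$ be column $k$ of $\Pi[p_j,q_j]$, where $q_i<k\le q_j$. By the form of $F$, it
is a column of $Z_{ij}$ minus $\la$ times a constant combination of at most $4s$ unit
columns of $Z_{ij}$. So $V\Pi_k$ is the same combination of the columns of $T$, for any
values of the blocks of $F$.

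\medskip\noindent
{\bf Algorithm} $\mathbf{Band}(i,j,T)$.

\noindent{\it Input:} blocks of $F$ with Property $C_i$ and a table $T$ for $(i,j)$,
where $p_j\le r$.

\noindent{\it Output:} further blocks of $F$, for which $C_j$ holds.

\smallskip\noindent
1. If $j=i+1$, choose the blocks by Corollary~\ref{step}. For each trial matrix
$\Pi[p,q]$ compute $\Phi$ from the invariant factors of
\begin{equation}\label{small}
V\,(\Pi_{q_i+1},\dots,\Pi_q,\ e_{p+1},\dots,e_{p_j}).
\end{equation}
The entries of $F$ which have no value yet are taken to be zero.

\noindent
2. If $j>i+1$, put $l=\lfloor(i+j)/2\rfloor$. Do the next two steps for
$(i',j')=(i,l)$ and then for $(i',j')=(l,j)$.

\noindent
2.1. Let $G$ be the matrix \eqref{small} for $p=p_{j'}$ and $q=q_{i'}$. Let $T_1$ consist
of the columns of $T$ which correspond to the columns of $Z_{i'j'}$.
By Theorem~\ref{known}(b), compute a kernel basis $(Y,\,T')$ of
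\begin{equation}\label{child}
\begin{pmatrix}G&T_1\\0&-I\end{pmatrix}.
\end{equation}

\noindent
2.2. Recursive step: $\mathbf{Band}(i',j',T')$.

\begin{lemma}\label{band}
Algorithm $\mathbf{Band}$ is correct. If $1\le w\le N$, $p_j-q_i\le w+3s$ and
$\delta(T)=O(sN)$, then it uses $\sO(w^{\omega-1}N)$ operations.
\end{lemma}

\begin{proof}
{\it Step 1.} Here $p_i\le p\le p_j$ and $q_i\le q\le q_j$. The module $\coker\Pi[p,q]$ is
the quotient of $K[\la]^{p_j}$ by $\Pi_1,\dots,\Pi_q,e_{p+1},\dots,e_{p_j}$, where
$\Pi_k$ is column $k$ of $\Pi[p_j,q_j]$. The matrix $\Pi[p_j,q_i]$ is prime, because
its upper part $\Pi[p_i,q_i]$ is prime. By (P3), $\coker\Pi[p,q]$ is isomorphic to the
cokernel of \eqref{small}. So the values of $\Phi$ are correct.

{\it Step 2.} When $(i',j')$ is treated, $C_{i'}$ holds, and the first $q_{i'}$ columns
of $F$ are final. Extend the rows in the left kernel of $\Pi[p_{j'},q_{i'}]$ by zeros to
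length $p_j$. They become exactly the rows $yV$ with polynomial $y$ and $yG=0$.
By \eqref{child}, $Y$ is a kernel basis of $G$ and $T'=YT_1$. So $YV$ is an extended kernel
basis of $\Pi[p_{j'},q_{i'}]$, and $T'$ is a table for $(i',j')$.

{\it Cost.} The degree of a row of $G$ exceeds that of the same row of $T$ by at most
one. Hence $\delta(T')\le\delta(T)+N$. The depth of the recursion is $O(\log N)$, so all
tables have $\delta=O(sN)$.

For a table with $k$ rows, Step 2.1 costs $\sO(k^{\omega-1}N)$. At depth $d$ there are at
most $2^d=O(w)$ tables, each with $O(s+w/2^d)$ rows. Since $\omega>2$, the sum is
$\sO(w^{\omega-1}N)$. Step 1 is done $O(w)$ times. Each time it computes $O(s^3)$ Smith
forms of size $O(s)$ and degree $O(sN)$, which costs $\sO(N)$ by Theorem~\ref{known}(c).
\qed\end{proof}

\section{LDU Algorithm for a Sparse Matrix}

In this section a product of $A$ by a row or a column costs $O(\mu)$ operations, where
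$\mu\ge N$. The same then holds for every submatrix of $A$.

\subsection{The kernel of the pencil}

Property $C_t$ allows us to use fixed unit vectors where the block Krylov method
\cite{C,EGGSV} uses a random projection.

\begin{lemma}\label{kernel}
Let $C_t$ hold, $q=q_t$ and $1\le w\le N$. Take a list of $h\le q+w+3s$ distinct rows of $A$,
which begins with $i_1,\dots,i_{p_t}$ if $t>0$. Let $A'$ be the submatrix in these rows and
the columns $j_1,\dots,j_q$, and put $H=A'-\la F[h,q]$. Then a kernel basis $V$ of $H$ with
$\delta(V)\le2sq$ can be computed in $\sO(N\mu+w^{\omega-1}N)$ operations.
\end{lemma}

\begin{proof}
If $t=0$, take $V=I$. Let $t>0$. The rows $s+1,\dots,p_t$ of $H$ form a square pencil
$H_0=A_0-\la F_0$. The other $h-q$ rows form a submatrix $C$ of $A$. By \eqref{F}, $F_0$ is
nonsingular. After the blocks $\Gamma_i$ are inverted, a product of $F_0^{-1}$ by a row or
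a column costs $O(sN)$ operations.

Up to the order of the coordinates, the kernel consists of the polynomial rows $(z,y)$ with
\begin{equation}\label{zy}
zH_0+yC=0 .
\end{equation}
Let $X$ consist of the last $2s$ columns of $CH_0^{-1}$. For a polynomial row $y$ we claim
that $z=-yCH_0^{-1}$ is polynomial if and only if $yX$ is polynomial.

Indeed, $z=(z_1,-yX)$, so one direction is clear. Let $yX$ be polynomial, and let $H_1$
consist of the first $q-2s$ rows of $H_0$. By \eqref{zy}, $z_1H_1$ is polynomial. The rows of
$H_1$ are rows of the prime matrix $\Pi[p_{t-1},q_t]$, so they are independent at every
point. By (P1), $z_1$ is polynomial.

The entries of $X$ are strictly proper fractions whose denominators divide $\det H_0$, a
polynomial of degree $q$. They are determined by the first $2q$ terms of
$$CH_0^{-1}=-\sum_{k\ge0}\la^{-k-1}\,C(F_0^{-1}A_0)^kF_0^{-1}.$$
The last $2s$ columns of these terms need $O(sq)$ products by $A_0$, $C$ and $F_0^{-1}$,
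so they cost $\sO(N\mu)$. Pad\'e approximation of each entry and a least common multiple
give $X=X'/g$, with $X'$ and $g$ of degree at most $q$. This costs $\sO(wN)$.

By Theorem~\ref{known}(a) we compute a kernel basis of
$\binom{X'}{-gI_{2s}}$ in $\sO(w^{\omega-1}N)$ operations. Its rows are $(y,yX)$, where $y$ runs
over a basis of the polynomial rows for which $yX$ is polynomial. The degrees of these $y$
have sum at most $2sq$.

For such a row $y=\sum_{k\le d}y_k\la^k$ the row $z$ is polynomial of degree less than $d$.
By \eqref{zy} its coefficients are
$$z_d=0,\qquad z_{k-1}=(z_kA_0+y_kC)F_0^{-1},\quad k=d,\dots,1 .$$
In all there are at most $2sq$ such steps, and they cost $\sO(N\mu)$. The rows $(z,y)$ form $V$.
\qed\end{proof}

\subsection{Elimination by strips}

\noindent
{\bf Algorithm} $\mathbf{SparseLDU}(A,w)$.

\noindent{\it Input:} the matrix $A$ and an integer $w$, $1\le w\le N$.

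\noindent{\it Output:} the triples $(i_k,j_k,u_k)$, $k=1,\dots,r$.

\smallskip\noindent
1. Put $a=0$ and $t=0$. Divide the rows of $A$ into $\lceil n/w\rceil$ consecutive strips of at
most $w$ rows.

\noindent
2. For each strip in turn put $q=q_t$ and do Steps 2.1--2.4.

\noindent
2.1. Form the list of the rows $i_1,\dots,i_a$ followed by the rows of the strip. Let
$\widehat A$ consist of these $h$ rows of $A$. Compute $V$ for this list by Lemma~\ref{kernel}.

\noindent
2.2. Write $V(0)=(V_1,V_2)$, where $V_1$ has $q$ columns, and compute
$$\widehat S=V_2^{-1}\bigl(V(0)\widehat A\bigr).$$

\noindent
2.3. Apply the rule \eqref{rule} to $\widehat S$ by Remark~\ref{dense}. Record the triples under
the numbers $q+1,\dots,a'$, with the row indices of $A$. Put $a=a'$.

\noindent
2.4. If $p_{t+1}\le a$, let $t'$ be the largest integer with $p_{t'}\le a$. Compute a kernel
basis $V'$ of $\Pi[p_{t'},q]$ by Lemma~\ref{kernel}. Call $\mathbf{Band}(t,t',V'Z_{tt'})$ and put
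$t=t'$.

\noindent
3. {\it Result:} the recorded triples, and $r=a$.

\begin{lemma}\label{alg}
Algorithm $\mathbf{SparseLDU}$ is correct and uses
$\sO(N^2\mu/w+N^2w^{\omega-2})$ operations in $K$.
\end{lemma}

\begin{proof}
We show by induction that three statements hold before each strip: the $a$ recorded
triples are those whose pivot rows lie in the earlier strips; $C_t$ holds, with $p_t\le a$ if
$t>0$; and $a<p_{t+1}=q_t+3s$. They hold at the start. They imply that both lists in Step 2
have at most $a+w\le q+w+3s$ rows. So Lemmas~\ref{kernel} and~\ref{band} apply.

In Step 2.2 we have $H(0)=\binom{B[q,q]}{A''}$ for a submatrix $A''$ of $A$, and $B[q,q]$ is
nonsingular. By (P2), the $h-q$ rows of $V(0)$ are independent. So they form a basis of the left
kernel of $H(0)$. Hence $V_2$ is nonsingular and
$$V_2^{-1}V(0)=\bigl(-A''B[q,q]^{-1},\ I\bigr).$$
Thus $\widehat S$ consists of the rows of the Schur complement $S_q$ which have the indices
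$i_{q+1},\dots,i_a$ or lie in the strip. They stand in increasing order.

Let $k>q$. As long as $i_k$ is among these rows, it is the first of them which is nonzero
in $S_{k-1}$. If $i_k$ lies below the strip or $k=r+1$, all of them are zero in $S_{k-1}$.
So Step 2.3 repeats the pivots $q+1,\dots,a$ and then finds exactly the pivots of the strip.
Step 2.4 restores the other two statements.

For one strip, the calls of Lemma~\ref{kernel} cost $\sO(N\mu+w^{\omega-1}N)$. The matrices
$V(0)\widehat A$ and $V'Z_{tt'}$ need one product by $A$ for each coefficient of each row, that
is, $O(sN)$ products. The rest of Steps 2.2 and 2.3 and the call of $\mathbf{Band}$ cost
$\sO(w^{\omega-1}N)$. There are $O(N/w)$ strips.
\qed\end{proof}

\subsection{The case of an arbitrary domain}\label{dom}

\begin{theorem}[Triangular decomposition of a sparse matrix]\label{main}
Let $R$ be a commutative domain with field of fractions $K$, and let $2<\omega\le3$ be a
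feasible exponent of matrix multiplication over $K$. Let $A\in R^{n\times m}$ have any rank,
and put $N=\max(n,m)$. Suppose that a product of $A$ by a row or a column costs $O(\mu)$
operations in $K$, where $N\le\mu\le N^{\omega-1}$. This holds if $A$ has at most $\mu$ nonzero
entries.

Then a triangular decomposition $A=PLDUQ$, with the minors $\al^1,\dots,\al^r$ and the
matrices $M$, $W$, can be computed deterministically with
$$\sO\bigl(N^2\mu^{(\omega-2)/(\omega-1)}\bigr)$$
ring operations and zero tests in $R$, followed by $O(N^2)$ exact divisions.
\end{theorem}

\begin{proof}
Take $w=\lceil\mu^{1/(\omega-1)}\rceil\le N$. If the set $\cS$ is available, then
Lemma~\ref{alg}, Lemma~\ref{dec} and Remark~\ref{red} give this bound for operations in $K$.

If $1,2,\dots,2s^2+2s$ are nonzero in $K$, we take them as $\cS$. Otherwise $K$ has
characteristic $p\le2s^2+2s$. Let $e$ be the least integer with $p^e>2s^2+2s$. An exhaustive
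search finds an irreducible $g\in\mathbb F_p[x]$ of degree $e$ in $s^{O(1)}$ steps. We take $\cS$
in the field $\mathbb F_p[x]/(g)$ and compute in $K[x]/(g)$. Since $g$ is separable, this ring is
a product of fields. In each of them the elements of $\cS$ are distinct and nonzero.

As in dynamic evaluation \cite{D5}, we compute a gcd with $g$ at each zero test and each
inversion. If it is a proper factor of $g$, we replace $g$ by this factor and start again.
This happens fewer than $e$ times. The last run is a correct run in every field of the
product. Its results are defined by \eqref{rule}, so they are the required elements of $K$.
The cost grows by a factor $e^{O(1)}$.

Finally, we store an element of $K$ as a numerator and a denominator in $R$, without
cancellation. One operation in $K$ then takes $O(1)$ ring operations and zero tests. The
entries of $L$, $U$, $M$, $W$ and the minors $\al^k$ lie in $R$ by Lemma~\ref{dec} and
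Remark~\ref{red}. Each is obtained by one exact division.
\qed\end{proof}

\begin{corollary}[Bruhat decomposition and inverse]
Under the assumptions of Theorem~\ref{main}, the same bound holds for the rank, the rank
profile matrix and the Bruhat decomposition of $A$, and for $A^{-1}$ over $K$ if $A$ is
nonsingular.
\end{corollary}

\begin{proof}
We have $A=\cL\cD\cU$ with $\cD=PDQ$. The outer factors are triangular and nonsingular,
so every $A[p,q]$ has the same rank as $\cD[p,q]$. Hence the ones of the rank profile matrix
stand at the positions $(i_k,j_k)$. Let $J$ be the permutation matrix which reverses the rows. A
decomposition $JA=\cL\cD\cU$ gives the Bruhat decomposition $A=(J\cL J)(J\cD)\,\cU$.

For the inverse we apply the algorithm to
$\left(\begin{smallmatrix}A&0&I\\I&I&0\end{smallmatrix}\right)$. The first $n$ pivots lie in $A$.
After them the last $n$ rows are $(0,\,I,\,-A^{-1})$, and these are the rows $u_{n+1},\dots,u_{2n}$.
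\qed\end{proof}

\begin{corollary}[Persistent homology]
The persistence pairs of a filtered simplicial complex with $N$ simplices, over any field,
can be computed deterministically in $\sO(N^{3-1/(\omega-1)})$ field operations.
\end{corollary}

\begin{proof}
Every simplex has $O(\log N)$ vertices, so the boundary matrix $\partial$ has $O(N\log N)$
nonzero entries. The pairs are determined by the ranks of the lower left blocks of $\partial$
\cite{CEM}. They are the positions of the ones in the rank profile matrix of $J\partial$, with the
row index reversed.
\qed\end{proof}

The general bound of \cite{MMS} for this problem is $O(N^\omega)$.

\section{Example of the Choice of Blocks over $\mathbb Q$}

Let $B$ be a unit matrix. Without a preconditioner every Krylov space of $B$ has dimension
at most one. We take $s=1$ and $\cS=\{1,2,3,5\}$, and in a tie we take the first candidate. This
$s$ is too small for the guarantee of Lemma~\ref{greedy}, but it shows the rule.

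\subsection{The block $\Gamma_1$}

We start from $\Pi[1,2]=(1,\,0)$. For the second row every candidate gives $\Phi=2$, and we
take $c=1$. For the third row $c=2$ gives $\Phi=0$. The resulting prime matrix and its kernel
basis are
$$\Pi[3,2]=\begin{pmatrix}1&0\\-\la&\ 1-\la\\-2\la&-4\la\end{pmatrix},\qquad
V=(2\la^2+2\la,\ \ 4\la,\ \ 1-\la).$$

\subsection{The block $\Delta_1$}

For the third column every candidate gives $\Phi=4$. We take $c=1$, and then
$$V\,(0,\,-\la,\,1-\la)^T=(1-3\la)(1+\la).$$
For the fourth column we have
$$V\,(0,\,-c\la,\,-c^2\la)^T=-c\la\bigl(c+(4-c)\la\bigr).$$
For $c=2$ the two polynomials have the common factor $1+\la$, and $\Phi=2$. For $c=3$ they are
coprime, so $\Pi[3,4]$ is prime. The result is
$$\Gamma_1=\begin{pmatrix}1&\ 1\\2&\ 4\end{pmatrix},\qquad
\Delta_1=\begin{pmatrix}1&\ 3\\1&\ 9\end{pmatrix}.$$

\section{Conclusion}

For matrices with at most $N^{\omega-1-\varepsilon}$ nonzero entries, the exponent in the
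operation count of \cite{MS} has been lowered below $\omega$. The algorithm remains
deterministic and applies to every rank and every commutative domain. It uses the matrix only
through products with vectors, so it also covers dense matrices for which these products are
equally cheap. We do not know whether $\sO(N\mu)$ operations are enough.

\end{document}
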